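# MINIMAX EXPONENTS FOR ESTIMATING A DENSITY AT A POINT AND THE SPARSITY FUNCTION FROM A LIPSCHITZ OR HIGH-DIMENSIONAL SMOOTH SIMULATOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how accurately $n$ adaptively chosen runs of a simulator can determine its output density at one point. The simulator is a black-box function of $d\ge2$ independent uniforms with Hölder smoothness $s\ge1$, and the density has smoothness $\beta\ge1$ near the point. Both norms are bounded by a sufficiently large known constant. For all $d\ge2\beta s+1$ we determine the minimax mean square error (MSE) up to a logarithmic factor, using a kernel estimator with adaptive importance sampling (IS). For Lipschitz simulators we find the exact order for every $d\ge2$. For every $s$, the minimax MSE is polynomially smaller than the canonical $1/n$ if $d<2\beta s+1$, polynomially larger if $d>2\beta s+\min(s,2)$, and of order $1/n$ up to logarithms in between. The same results hold for the sparsity function when the density is bounded away from zero near the quantile. For $2\beta+3-2s<d<2\beta s+1$ we prove only an upper bound.

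## 1 INTRODUCTION

Given $n$ independent observations, a kernel estimator recovers a twice differentiable density at a point with MSE of order $n^{-4/5}$ (Parzen 1962). In a simulation, the observations can instead be generated by IS. Nakayama (2011) shows that a fixed change of measure multiplies the optimal asymptotic MSE at $y$ by $L^{4/5}(y)$, where $L$ is the likelihood ratio. He also applies the IS kernel estimator to the sparsity function $1/f(\xi_p)$, which governs the width of a confidence interval for the quantile $\xi_p$.

The factor $L^{4/5}(y)$ can be made arbitrarily small, so this analysis sets no limit on what IS can achieve. If we could sample only those inputs whose outputs fall inside the kernel's window, the MSE would have the canonical order $1/n$. Hong and Liu (2010) use this idea for probability sensitivities, and Nakayama questions how widely it applies. For a black-box simulator, those inputs must first be found, and finding them costs runs. This paper determines how much of the gain survives when every run is counted.

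Several other methods improve on $n^{-4/5}$ by exploiting structure. Conditional and likelihood-ratio estimators reach the canonical rate or better when suitable conditional laws or derivatives are available (L'Ecuyer and Puchhammer 2021; Gilbert, Kuo, and Sloan 2021). For monotone simulators, Ben Abdellah et al. (2021) bound the integrated MSE of a stratified kernel estimator by $O(n^{-2(d+1)/(3d)})$, an improvement when $d<5$. Bott, Felber, and Kohler (2015) and Ditkowski, Fibich, and Sagiv (2020) give upper bounds for surrogate-based density estimators. Optimal deterministic rates are known for probabilities and quantiles of Lipschitz functions (Bernard et al. 2021; Gu and Rey 2024). We know of no earlier minimax result for a density value or the sparsity function that covers adaptive randomized procedures.

We show that adaptive IS improves the exponent of crude Monte Carlo (CMC) in every dimension, without monotonicity or a lower bound on the gradient. We identify exactly the dimensions in which the canonical exponent is attainable, and we compute the optimal exponent whenever it is not. The lower bounds apply to every procedure that learns about the simulator only by running it, including stratification, splitting, quasi-Monte Carlo and surrogate methods.

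Section 2 describes the model. Section 3 presents the estimator and the results. Sections 4 and 5 prove the upper and lower bounds, and Section 6 lists what remains open.

## 2 BACKGROUND

### 2.1 Model and Risk

Let $X=H(U)$, where $U$ is uniform on $[0,1]^d$, and let $F$ be the distribution function of $X$. Throughout, $d\ge2$, $s\ge1$ and $\beta\ge1$.

For $\gamma\ge1$, let $\|g\|_{C^\gamma}$ be the maximum of the sup norms of the derivatives of $g$ of order less than $\gamma$ and the Hölder constants, with exponent $\gamma+1-\lceil\gamma\rceil$, of the derivatives of order $\lceil\gamma\rceil-1$. Thus $\gamma=1$ means Lipschitz.

**Assumption A1** $\|H\|_{C^s}\le M$ on $[0,1]^d$.

**Assumption A2** On $[-1,1]$, $F$ has a derivative $f$ with $\|f\|_{C^\beta}\le M$.

A *procedure* knows $d,s,\beta,M$ and evaluates $H$ at no more than $n$ points. Each point may depend on earlier values and on auxiliary randomness. Other computation is free. The minimax MSE is

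$$R_n=\inf_{\text{procedures}}\ \sup_{H\text{ satisfying A1, A2}}E[(\hat f-f(0))^2].$$

We write $\lesssim$, $\gtrsim$ and $\asymp$ for relations that hold for large $n$ up to constants depending on $d,s,\beta,M$, and on $p$ when quantiles are involved. Lebesgue measure is denoted by $|\cdot|$. Assumption A2 implies

$$|\{x:|H(x)-y|\le t\}|\lesssim t\qquad(|y|\le3/4,\ t>0).\tag{1}$$

### 2.2 Kernels

Fix a bounded symmetric kernel $K$ supported on $[-1,1]$, with integral 1 and vanishing moments of orders $1,\dots,\lceil\beta\rceil-1$. Let $K_h(t)=K(t/h)/h$. Taylor's theorem gives

$$\Big|\int K_h(y-H(x))\,dx-f(y)\Big|\lesssim h^\beta\qquad(|y|\le1/2,\ h\le1/2).\tag{2}$$

Estimating the integral by CMC gives MSE $O(n^{-2\beta/(2\beta+1)})$.

### 2.3 Local Surrogates

For a dyadic cube $Q$ of side $\delta\le1/2$, let $Q^*$ be the intersection of $[0,1]^d$ with the concentric cube of side $3\delta$. Interpolating $H$ at a bounded number of points gives a polynomial $P_Q$ with

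$$\sup_{Q^*}|H-P_Q|\le C_0\delta^s,\tag{3}$$

where $C_0$ is known. Put $C_1=1+2C_0$.

## 3 ADAPTIVE IS ESTIMATORS AND THEIR OPTIMALITY

### 3.1 An Adaptive IS Kernel Estimator

Fix $|y|\le1/2$, a bandwidth $h<2^{-s}$ and a number $m\ge1$. Consider the tree of dyadic cubes with sides from $1/2$ down to the largest dyadic $\delta$ satisfying $\delta^s\le h$. Give a cube $Q$ of side $\delta$ the score

$$\Lambda(Q)=\sup_{t\ge\delta^s}\frac{|\{x\in Q^*:|P_Q(x)-y|\le t+C_0\delta^s\}|}{t}.\tag{4}$$

Let $\pi(Q)$ be the minimum of 1 and the numbers $m\Lambda(Q')$ over all cubes $Q'\supseteq Q$ in the tree.

Start by retaining $[0,1]^d$, with $\pi([0,1]^d)=1$. Compute the score of each child $Q$ of a retained cube $Q^-$, and retain $Q$ independently with probability $\pi(Q)/\pi(Q^-)$. Overall, $Q$ is retained with probability $\pi(Q)$.

In each retained leaf, draw $n_Q=\lceil m\Lambda(Q)\rceil$ independent uniform points $V_{Q,j}$ from

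$$S_Q=\{x\in Q:|P_Q(x)-y|\le h+C_0\delta^s\},$$

skipping leaves with $|S_Q|=0$. The estimator is

$$\hat f^*(y)=\sum_{\text{retained leaves }Q}\frac{|S_Q|}{\pi(Q)n_Q}\sum_{j=1}^{n_Q}K_h\big(y-H(V_{Q,j})\big).\tag{5}$$

This is an IS kernel estimator whose weights are learned during the experiment. Random pruning with compensating weights is classical (Kahn and Harris 1951; Knuth 1975). The new ingredients are the score (4) and its analysis.

### 3.2 Minimax MSE

Define the finite set

$$\mathcal P=\{(k,\,1-1/k):k\text{ an integer},\ 1\le k\le s\}\cup\{(s,1)\}.$$

For $d\ge2\beta s+1$, let

$$b=\min_{(\kappa,u)\in\mathcal P}b(\kappa,u),\qquad b(\kappa,u)=\frac{2\beta}{2\beta+u}\Big(1+\frac{su}{d-\kappa}\Big).\tag{6}$$

In all the results below, $M$ is at least a constant $M_0(d,s,\beta)$. Only the lower bounds need this.

**Theorem 1** If $d\ge2\beta s+1$, then

$$n^{-b}\lesssim R_n\lesssim n^{-b}(\log n)^4.$$

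The upper bound is attained by a truncated median of independent copies of (5). If $s=1$, then $R_n\asymp n^{-b}$.

Each pair in $\mathcal P$ describes a way for $H$ to degenerate near the level set. The pair $(k,1-1/k)$ corresponds to cubes on which a $k$th derivative dominates, and $(s,1)$ to cubes on which $H$ looks flat. There can be about $\delta^{\kappa-d}$ such cubes of side $\delta$, so we can inspect them all only while $\delta\gtrsim n^{-1/(d-\kappa)}$. Below that scale, a cube can contribute $(\delta^s/h)^u$ times more than its score suggests.

In lower dimensions we use a finite difference of IS estimators of $F$. Let

$$a=\frac{\beta}{\beta+1}\Big(1+\frac{2s}{d-1}\Big).$$

**Theorem 2** If $d\le2\beta s+1$, then $R_n\lesssim n^{-a}$. If in addition $d\le2\beta+3-2s$, then $R_n\asymp n^{-a}$.

### 3.3 The Canonical Rate

We have $a>1$ exactly when $d<2\beta s+1$. Also,

$$1-b(\kappa,u)=\frac{u}{2\beta+u}\Big(1-\frac{2\beta s}{d-\kappa}\Big).\tag{7}$$

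Thus $b(1,0)=1$. The smallest $\kappa$ among the pairs with $u>0$ is $\min(s,2)$, so the two theorems give the following.

**Corollary 3**

(i) If $d<2\beta s+1$, then $R_n\lesssim n^{-a}$ with $a>1$.

(ii) If $2\beta s+1\le d\le2\beta s+\min(s,2)$, then $n^{-1}\lesssim R_n\lesssim n^{-1}(\log n)^4$.

(iii) If $d>2\beta s+\min(s,2)$, then $R_n\gtrsim n^{-b}$ with $b<1$.

(iv) If $s=1$, then

$$R_n\asymp\begin{cases}n^{-\frac{\beta(d+1)}{(\beta+1)(d-1)}},&d\le2\beta+1,\\[4pt] n^{-\frac{2\beta d}{(2\beta+1)(d-1)}},&d\ge2\beta+1.\end{cases}$$

By (6), $b>2\beta/(2\beta+1)$. Hence adaptive IS improves on the CMC exponent in every dimension.

**Example 1** Table 1 gives the exponents for $\beta=2$, where CMC and a fixed change of measure give $4/5$. The entry $116/117$ comes from the pair $(2,1/2)$, so flat regions are not always the main obstacle.

Table 1: Minimax MSE exponents for $\beta=2$. Entries marked $\ge$ are attained but not proved optimal.

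| $s$ | $d=2$ | $d=3$ | $d=5$ | $d=9$ | $d=10$ | $d=15$ | $d=20$ |
|---|---|---|---|---|---|---|---|
| 1 | 2 | 4/3 | 1 | 9/10 | 8/9 | 6/7 | 16/19 |
| 2 | 10/3 | 2 | ≥ 4/3 | 1 | 1 | 12/13 | 8/9 |
| 3 | ≥ 14/3 | ≥ 8/3 | ≥ 5/3 | ≥ 7/6 | ≥ 10/9 | 116/117 | 16/17 |

### 3.4 Estimating the Sparsity Function

Fix $0<p<1$, and let $\xi_p=\inf\{t:F(t)\ge p\}$.

**Assumption A3** $|\xi_p|\le1/2$, and $f\ge1/M$ on $[-1,1]$.

**Theorem 4** Suppose $M\ge M_0(d,s,\beta,p)$. Then all the bounds in Theorems 1 and 2 and Corollary 3 hold for the minimax MSE of estimating $1/f(\xi_p)$ under A1–A3, with $\xi_p$ unknown.

## 4 PROOFS OF THE UPPER BOUNDS

All the density bounds in this section are uniform over $|y|\le1/2$.

### 4.1 How Much a Cube Can Conceal

We first need a Remez-type inequality. Its proof uses the divided-difference argument familiar from sublevel set estimates (Carbery, Christ, and Wright 1999).

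**Lemma 1** Let $g$ be $k\ge1$ times continuously differentiable on a compact interval of length at least 1, with $\lambda\le|g^{(k)}|\le3\lambda$. If $0<t\le t'<\lambda(2k)^{-k}$, then

$$|\{|g|\le t\}|\le C(k)\,(t/t')^{1/k}\,|\{|g|\le t'\}|.$$

*Proof.* A $k$th finite difference with step $1/k$ shows that $\max|g|\ge\lambda(2k)^{-k}>t'$. Therefore $\max_I|g|=t'$ on each component $I$ of $\{|g|\le t'\}$.

Suppose that $I\cap\{|g|\le t\}$ has measure $\eta|I|>0$. This set contains $k+1$ points with gaps at least $\eta|I|/k$. Their divided difference gives $\lambda\lesssim t(\eta|I|)^{-k}$. Lagrange interpolation at $k$ of these points, with its remainder, gives

$$t'\lesssim t\eta^{1-k}+\lambda|I|^k\lesssim t\eta^{-k}.$$

Thus $\eta\lesssim(t/t')^{1/k}$, with constants depending only on $k$. Summing over components completes the proof. ∎

For a cube $Q$ of side $\delta$ in the tree, put

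$$\mu_Q(t)=|\{x\in Q^*:|H-y|\le t\}|,\qquad w(Q)=h^{-1}|\{x\in Q:|H-y|\le C_1h\}|.$$

By (3),

$$\sup_{t\ge\delta^s}\frac{\mu_Q(t)}t\le\Lambda(Q)\le\sup_{t\ge\delta^s}\frac{\mu_Q(C_1t)}t.\tag{8}$$

**Lemma 2** Let $d>s$. If $\Lambda(Q)<1/m$, then $w(Q)\lesssim\Gamma\Lambda(Q)$, where

$$\Gamma=\max_{(\kappa,u)\in\mathcal P}\big(m^{-s/(d-\kappa)}/h\big)^u\ge1.$$

*Proof.* If $C_1h\ge\delta^s$, then (8) gives $w(Q)\le C_1\Lambda(Q)$. So assume that $C_1h<\delta^s$ and $w(Q)>0$, and choose $x_0\in Q$ with $|H(x_0)-y|\le\delta^s$. Set

$$a_j=\delta^j\max_{|\alpha|=j}|\partial^\alpha H(x_0)|\quad(1\le j<s),\qquad a_{\lceil s\rceil}=\delta^s.$$

Let $k$ maximize $A^ja_j$ over $j$, where $A$ is a large constant fixed below, and put $\kappa=\min(k,s)$.

Taylor's theorem gives $|H-y|\lesssim a_k\lesssim\delta^\kappa$ on $Q^*$. By (8), $\Lambda(Q)\gtrsim\delta^{d-\kappa}$, and hence

$$\delta\lesssim m^{-1/(d-\kappa)}.\tag{9}$$

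If $k=\lceil s\rceil$, then $w(Q)\le\mu_Q(\delta^s)/h\le(\delta^s/h)\Lambda(Q)$, and (9) proves the claim.

Now let $k<s$. In each coordinate, $Q$ has a neighbor inside $[0,1]^d$ on at least one side. So $Q+\delta v\subset Q^*$ for every $v$ in some product of intervals $[0,1]$ and $[-1,0]$. By equivalence of norms on polynomials, one such $v$ satisfies

$$2\lambda:=\delta^k|\partial_v^kH(x_0)|\ge c\,a_k.$$

Taylor's theorem also gives, on $Q^*$,

$$\delta^k|\partial_v^kH(x)-\partial_v^kH(x_0)|\le C\sum_{j>k}a_j\le C'a_k/A.$$

Here $c$ and $C'$ do not depend on $A$, and $a_k\ge A\delta^s$. Fix $A$ so large that $\lambda\le\delta^k|\partial_v^kH|\le3\lambda$ on $Q^*$ and $\delta^s<\lambda(2k)^{-k}$.

Every line $\tau\mapsto x+\tau\delta v$ that meets $Q$ stays in $Q^*$ for a parameter interval of length at least 1. Apply Lemma 1 to $H-y$ on each such line, with $t=C_1h$ and $t'=\delta^s$. Integrating over the lines gives

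$$w(Q)\lesssim h^{-1}(h/\delta^s)^{1/k}\mu_Q(\delta^s)\le(\delta^s/h)^{1-1/k}\Lambda(Q).$$

Again (9) proves the claim. ∎

### 4.2 The General Upper Bound in Theorem 1

Take $h=m^{-b/(2\beta)}$, with $m\le n$ chosen below. The tree has $O(\log n)$ levels.

*Cost.* The last supremum in (8) is at most twice a sum over $O(\log n)$ values $t=2^j\delta^s$. The sets $Q^*$ at one level have bounded overlap. Hence (1) gives $\sum_Q\Lambda(Q)\lesssim\log n$ at each level. Since $\pi(Q)\le\min\{1,m\Lambda(Q)\}$, the expected number of runs is $O(m\log^2n)$.

*Variance.* Put $I(Q)=\int_QK_h(y-H)$. Then $|I(Q)|\lesssim w(Q)$, and (1) gives $\sum_Qw(Q)\lesssim1$ at each level. The sums of $I(Q)/\pi(Q)$ over the retained cubes at successive levels form a martingale. In a leaf, the integrand vanishes outside $S_Q$. So (5) is unbiased for the integral in (2), and

$$\operatorname{Var}\hat f^*(y)\lesssim\sum_Qw(Q)^2\Big(\frac1{\pi(Q)}-\frac1{\pi(Q^-)}\Big)+\sum_{\text{leaves }Q}\frac{(|S_Q|/h)^2}{n_Q\pi(Q)}.$$

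For a leaf, $|S_Q|/h\le\min\{w(Q),\Lambda(Q)\}$. A cube with $\pi(Q)=1$ therefore contributes nothing to the first sum and at most $w(Q)/m$ to the second.

If $\pi(Q)<1$, then $\pi(Q)=m\Lambda(Q')$ for some $Q'\supseteq Q$. By Lemma 2, the contribution of $Q$ to either sum is at most

$$\frac{w(Q)^2}{\pi(Q)}\le\frac{w(Q)w(Q')}{m\Lambda(Q')}\lesssim\frac{\Gamma w(Q)}m.$$

The variance is thus $O(\Gamma m^{-1}\log n)$. Definition (6) gives $\Gamma/m\le h^{2\beta}$. Together with (2), this bounds the MSE by $O(m^{-b}\log n)$.

*Enforcing the budget.* Run $J=2\lceil4\log n\rceil+1$ independent copies, allowing each at most $n/J$ runs. A copy that would exceed its allowance returns 0. Take $m=cn/\log^3n$, with $c$ so small that this has probability at most $1/8$.

By Markov's inequality, each copy has squared error $O(m^{-b}\log n)$ with probability at least $3/4$. By Hoeffding's inequality, the median satisfies the same bound except with probability $e^{-J/8}\le1/n$. Truncate the median to $[0,M]$. Since $b\le1$, its MSE is $O(n^{-b}\log^4n)$. ∎

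### 4.3 The Upper Bound in Theorem 2 and the Case $s=1$

The next lemma combines dyadic localization of a level set (Bachoc, Cesari, and Gerchinovitz 2020; Bernard et al. 2021) with IS on the set where a surrogate is inconclusive (Kohler et al. 2018).

**Lemma 3** Let $|t|\le3/4$, and let $m$ be large. With $m$ runs we can find a set $S$ such that

$$\{|H-t|\le\varepsilon\}\subset S,\qquad|S|\lesssim\varepsilon,\qquad\varepsilon\asymp m^{-s/(d-1)}.$$

With $m$ further runs we obtain an unbiased estimator $\hat F(t)$ of $F(t)$ with variance $O(m^{-1-2s/(d-1)})$.

*Proof.* Call a cube $Q$ of side $\delta$ live if $|P_Q-t|\le(C_0+1)\delta^s$ somewhere on $Q$. On any other cube, $|H-t|>\delta^s$ and the sign of $H-t$ is known. On a live cube, $|H-t|\lesssim\delta$, so by (1) there are $O(\delta^{1-d})$ live cubes of side $\delta$.

Subdividing only live cubes, we reach a side $\delta\asymp m^{-1/(d-1)}$ within $m$ runs. Put $\varepsilon=\delta^s$. Let $S$ consist of the points of the final live cubes at which $|P_Q-t|\le(C_0+1)\varepsilon$. The assertions about $S$ follow from (1) and (3).

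The set $\{H\le t\}\setminus S$ is known. Estimating $|S\cap\{H\le t\}|$ from $m$ uniform points of $S$ gives variance at most $|S|^2/m$. ∎

For Theorem 2, apply Lemma 3 with $m\asymp n$ at the points $y+jh$, $0\le j\le\lceil\beta\rceil$. Interpolate the estimates by a polynomial and differentiate it at $y$. The result has the form $h^{-1}\sum_jc_j\hat F(y+jh)$, and the rule is exact for polynomials of degree $\lceil\beta\rceil$. Its MSE is therefore

$$O\big(h^{2\beta}+h^{-2}n^{-1-2s/(d-1)}\big).$$

This is $O(n^{-a})$ for $h=n^{-a/(2\beta)}$.

For Theorem 1 with $s=1$, we have $b=2\beta d/((2\beta+1)(d-1))$. Apply Lemma 3 at $t=y$ with $m=\lfloor n/2\rfloor$. Since $d\ge2\beta+1$, we can choose $h\asymp n^{-b/(2\beta)}$ with $h\le\varepsilon$. Average $|S|K_h(y-H(V))$ over $m$ uniform points $V$ of $S$. This is unbiased for the integral in (2). By (1), its variance is $O(\varepsilon/(nh))=O(n^{-b})$. ∎

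### 4.4 The Upper Bounds in Theorem 4

Spend half the budget on $J=\lceil C\log n\rceil$ bisection steps, starting from $[-1/2,1/2]$. At each midpoint $t$, compute $\hat F(t)$ by Lemma 3 with $m\asymp n/\log n$. Keep the right half if $\hat F(t)<p$, and the left half otherwise.

Let $\eta$ be the largest absolute error of these estimates. The final interval $[l,r]$ satisfies $F(l)\le p+\eta$ and $F(r)\ge p-\eta$. By A3, $|l-\xi_p|\le M\eta+2^{-J}$. Bounding $\eta^2$ by the sum of the squared errors gives

$$E\eta^2\lesssim(\log n)(n/\log n)^{-1-2s/(d-1)}.$$

Since $1+2s/(d-1)>\max(a,1)$, for large $C$ the quantity $E(l-\xi_p)^2$ is smaller than each of the claimed bounds.

Use the remaining runs to estimate $f(l)$, truncate the result to $[1/M,M]$, and take its reciprocal. The claim follows because $f$ is Lipschitz and the reciprocal is Lipschitz on $[1/M,M]$. ∎

## 5 PROOFS OF THE LOWER BOUNDS

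Constants in this section do not depend on $M$. We treat $f(0)$ and $1/f(\xi_p)$ together. For Theorems 1 and 2, take $p=1/2$.

### 5.1 A Testing Problem

Hiding signs in disjoint cells is Bakhvalov's method (see Novak 1988). We use a version in which the sum of the signs is fixed and most cells may be blank.

**Lemma 4** Suppose $H$ is assembled from $N_0\ge100n$ cells, and each run depends on the content of at most one cell, determined by its input. Suppose $N\ge64$ cells carry signs $\pm1$ and the rest are blank. Let $\Delta$ be the largest integer not exceeding $\sqrt N$ with the parity of $N$. Under $P_\pm$, arrange the contents uniformly at random, subject to the signs summing to $\pm\Delta$.

If a target equals $\vartheta_\pm$ under $P_\pm$, then every procedure has worst-case MSE at least $(\vartheta_+-\vartheta_-)^2/32$.

*Proof.* Let each run reveal the whole content of its cell. Given any test, halt it before it sees more than $N/12$ signs.

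Whether a newly opened cell is blank has the same conditional law under both hypotheses. Before halting, the next sign is positive with conditional probability in $[1/3,2/3]$, and the hypotheses change this probability by at most $12\Delta/(11N)$. Each sign thus contributes at most $6/N$ to the Kullback–Leibler divergence, for a total of at most $1/2$. By Pinsker's inequality (Tsybakov 2009, Chapter 2), the halted test has average error probability at least $1/4$.

The expected number of signs seen by the original test is at most $nN/(N_0-n)\le N/99$. Halting therefore has probability below $1/8$, and the original test errs with probability at least $1/8$. Apply this to the test that selects the $\vartheta_\pm$ closer to the estimate. ∎

### 5.2 The Case $d\le2\beta+3-2s$

Write $x=(x_1,z)$. Divide $[0,1]^{d-1}$ into $N=N_0=\delta^{1-d}$ cubes $Z$, where $100n\le N\lesssim n$. Put $h=n^{-a/(2\beta)}$. The condition on $d$ gives $h\ge n^{-1/(d-1)}\ge\delta$.

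Let $\chi_Z$ be rescaled copies of one nonzero, smooth, $[0,1]$-valued bump, supported inside the cubes. Choose a smooth $B$ supported in $(-1,1)$ with $B(0)=0$, $B'(0)\ne0$ and $|B'|\le1/2$. With $A=3/\min(p,1-p)$, define $H(x)$ as the solution $t$ of

$$t+\delta^sB(t/h)\sum_Z\sigma_Z\chi_Z(z)=A(x_1-p).$$

The left side has $t$-derivative at least $1/2$. Rescaling all variables by $\delta$ and differentiating implicitly shows that the derivatives of $H-A(x_1-p)$ of order $j\le\lceil s\rceil$ are $O(\delta^{s-j})$. Hence $\|H\|_{C^s}\lesssim1$.

Under $P_\pm$, integrating first over $x_1$ gives

$$F(t)=p+t/A\pm c\,\delta^s(\Delta/N)B(t/h)\qquad(|t|\le1)$$

for a constant $c>0$. Since $\delta^s\Delta/N\asymp h^{\beta+1}$, A1–A3 hold for large $M$. Moreover $\xi_p=0$, and the two values of $f(0)$, as well as their reciprocals, differ by order $h^\beta$. Lemma 4 gives the lower bound $n^{-a}$. ∎

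### 5.3 Cancelling a Known Irregularity

The hard simulators for Theorem 1 have many critical points, yet their output densities must be smooth. We will cancel the resulting irregularities exactly, using pieces that reveal nothing about the signs.

By the *law* of a function we mean the image of Lebesgue measure under it, identified with its density. For real $e$, let $\mathcal D_eg=((t-e)g)'$ in the sense of distributions. Given a small $\varepsilon$, write $g=O_q(A)$ if $g$ is a sum of a bounded number of compactly supported functions $g_e$, indexed by points $e=O(\varepsilon)$, such that

$$\|\mathcal D_e^jg_e\|_{L^q}\lesssim A\qquad(0\le j\le\lceil s\rceil+1).$$

We have the product rule

$$\mathcal D_{e+e'}(g*\tilde g)=(\mathcal D_eg)*\tilde g+g*(\mathcal D_{e'}\tilde g).\tag{10}$$

Young's inequality therefore gives

$$O_{q_1}(A_1)*\dots*O_{q_l}(A_l)=O_q(A_1\cdots A_l)\quad\text{if}\quad1-\frac1q=\sum_i\Big(1-\frac1{q_i}\Big).\tag{11}$$

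Fix a smooth, odd, nondecreasing $\Psi$ with $\Psi(t)=t$ on $[-2,2]$ and $\Psi(t)=3$ for $t\ge3$. A *pit* is a function on a $d$-dimensional ball that equals 3 near the boundary. A *peak* is one that equals $-3$ there.

**Lemma 5** Let $d>\lceil s\rceil$ and $g=O_\infty(1)$. There are a bounded number of pits and peaks, with bounded radii and $C^s$ norms, whose laws added to $g$ give a bounded nonnegative constant on $(-2,2)$.

*Proof.* Treat each $g_e$ separately. Away from $e$, it satisfies $|g_e^{(j)}(t)|\lesssim|t-e|^{-j}$ for $j\le\lceil s\rceil$. Choose a constant $A\ge1+\|g_e\|_{L^\infty}$, and let $T$ be the inverse of

$$\tau\mapsto\int_e^{e+\tau}(A-g_e(t))\,dt,\qquad\tau\ge0.$$

Then $T(v)\asymp v$, and $|T^{(j)}(v)|\lesssim v^{1-j}$ for $j\le\lceil s\rceil$. Let $v_d$ be the volume of the unit ball. The function $e+T(v_d|x|^d)$ on $\mathbb R^d$ has law $A-g_e$ on $(e,\infty)$. Its derivatives of order $1\le j\le\lceil s\rceil$ are $O(|x|^{d-j})$.

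Composing this function with $\Psi$ gives a pit with law $A-g_e$ on $(e,2)$. The mirror construction gives a peak with law $A-g_e$ on $(-2,e)$. ∎

### 5.4 The Case $d\ge2\beta s+1$

Fix $(\kappa,u)\in\mathcal P$. We prove the lower bound $n^{-b(\kappa,u)}$. If $u>0$, we may assume $d>2\beta s+\kappa$, since otherwise (7) shows that the pair $(1,0)$ gives a bound at least as strong.

Call $u=1$ the *flat case*, and set $k=0$ there. In the remaining *face case*, set $k=\kappa$. In both cases $d'=d-k$ exceeds $s$. Put

$$\delta=cn^{-1/(d-\kappa)},\qquad\varepsilon=\delta^s.$$

Let $r\le1$ be a multiple of $\delta$, with $r\asymp\varepsilon^{1/d}$ in the flat case and $r\asymp1$ in the face case.

We will build a function as a sum of terms in separate variables, so that its law is a convolution. One term is at least $-\varepsilon$ and the others are nonnegative. We may therefore multiply each law by a fixed smooth cutoff, equal to 1 on $(-\infty,4]$ and 0 on $[5,\infty)$, without changing the convolution below 2. We do so without further mention.

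**Step 1: identical cells.** Let $\psi$ be even and 1-periodic, with $\psi(x)=|x|^s$ for $|x|\le1/8$ and $\psi(x)=1-|x-1/2|^s$ for $|x-1/2|\le1/8$. Require $\psi$ to be smooth with positive derivative on $(0,1/2)$. Define

$$G_1(z)=\sum_{i=1}^{d'}\psi_\delta(z_i),\qquad\psi_\delta(x)=\begin{cases}\varepsilon\psi(x/\delta),&|x|\le r,\\(|x|-r)^s,&|x|>r.\end{cases}$$

On bounded sets, $G_1$ has bounded $C^s$ norm.

The outer part of $\psi_\delta$ has law $(2/s)t^{1/s-1}$. The periodic part has law $(2r/\varepsilon)g_\psi(t/\varepsilon)$, where $g_\psi$ is smooth on $(0,1)$ and equals $(2/s)|\tau-e|^{1/s-1}$ near each endpoint $e$. So the law of $\psi_\delta$ is $O_q(1+r\varepsilon^{1/q-1})$ whenever $1-1/q<1/s$.

Apply (11) with all $q_i=1$, and again with all $1-1/q_i=1/d'$. The law $g_1$ of $G_1$ satisfies

$$g_1=O_1(1),\qquad g_1=O_\infty(1+r^{d'}/\varepsilon).\tag{12}$$

Put $\rho_0=8^{-s}$. For each $z^0\in\delta\mathbb Z^{d'}\cap(-r,r)^{d'}$, define a cell by

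$$\rho(z):=\sum_i|(z_i-z_i^0)/\delta|^s\le\rho_0.$$

On this cell $G_1=\varepsilon\rho$. The cells are disjoint and congruent, and there are $N_0\asymp\delta^{\kappa-d}$ of them. Choose $c$ so that $N_0\ge100n$.

If $u>0$, put $h=n^{-b(\kappa,u)/(2\beta)}$. Then $h/\varepsilon\to0$ because $d>2\beta s+\kappa$. If $u=0$, put $h=\rho_0\varepsilon/8$. Let

$$\theta=h/\varepsilon,\qquad N=\lfloor N_0\theta^u\rfloor.$$

In both cases,

$$N\asymp n^{b(\kappa,u)},\qquad N^{-1/2}\lesssim h^\beta.\tag{13}$$

For $u=0$, the second relation uses $d\ge2\beta s+1$. Note also that $N\delta^{d'}\asymp h$ in the flat case and $N\delta^{d'}\asymp\theta^u$ in the face case.

**Step 2: signed cells.** A signed cell will have a fixed fraction of its volume at levels $O(h)$.

Let $\alpha=1/\lceil s\rceil$. Choose a smooth $\omega$ with values in $[0,1]$, equal to 1 on $[0,\rho_0/4]$ and 0 beyond $\rho_0/2$. Define $W$ on $[0,\rho_0]$ by $W(0)=0$ and

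$$W'(\tau)=\lambda\,\omega(\tau)\big[\theta^\alpha(\theta+\tau)^{-1-\alpha}+(\theta+\tau)^{\alpha-1}\big]+1-\omega(\tau).$$

Here $\lambda$ is chosen so that $W(\tau)=\tau$ for $\tau\ge\rho_0/2$. The integral of $\omega$ times the bracket is of order 1, so $\lambda\asymp1$. Direct differentiation and integration give

$$(\theta+\tau)^\alpha\lesssim(\theta+\tau)W'\lesssim1,\qquad|W^{(j+1)}|\lesssim\frac{W'}{(\theta+\tau)^j},\qquad W\asymp\min(1,\tau/\theta).\tag{14}$$

Fix a nonzero smooth $B\ge0$ supported in $(1,2)$, and define $W_\pm$ by

$$W_\pm(\tau)^{d'/s}=W(\tau)^{d'/s}\pm B(\tau/\theta).$$

On $[\theta,2\theta]$ we have $W\asymp1$ and $W'\asymp1/\theta$. So if $B$ is a sufficiently small fixed multiple of a given bump, $W_\pm$ are increasing and also satisfy (14). Their inverses $T_\pm$ satisfy

$$|T_\pm^{(j)}(W_\pm(\tau))|\lesssim(\theta+\tau)^{1-j}W_\pm'(\tau)^{-j}\lesssim(\theta+\tau)^{1-\alpha j}\lesssim1\qquad(1\le j\le\lceil s\rceil).$$

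In a cell with sign $\pm$, replace $G_1=\varepsilon\rho$ by $\varepsilon T_\pm(\rho)$. Leave blank cells unchanged, and call the result $\tilde G_1$. Each change is $\delta^s$ times a function of $(z-z^0)/\delta$ with bounded $C^s$ norm, supported inside its cell. Hence $\tilde G_1$ also has bounded $C^s$ norm on bounded sets.

In a signed cell, the set $\{\tilde G_1\le t\}$ has volume $v\delta^{d'}W_\pm(t/\varepsilon)^{d'/s}$, where $v$ is a constant. Under $P_\pm$, the law of $\tilde G_1$ is therefore exactly

$$g_1+N\nu\pm v\delta^{d'}\Delta\,\frac d{dt}B(t/h),\qquad\nu(t)=v\delta^{d'}\frac d{dt}\Big[W(t/\varepsilon)^{d'/s}-(t/\varepsilon)^{d'/s}\Big],\tag{15}$$

where $\nu=0$ outside $(0,\varepsilon\rho_0)$.

By (14), $\tau W'\lesssim W\lesssim1$ and $1\lesssim W'\lesssim1/\theta$. Since $d'/s>1$, the chain rule gives $|t^j\nu^{(j)}(t)|\lesssim\delta^{d'}\varepsilon^{-1}W'(t/\varepsilon)$. Thus, for $j\le\lceil s\rceil+1$,

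$$\|\mathcal D_0^j(N\nu)\|_{L^1}\lesssim N\delta^{d'},\qquad\|\mathcal D_0^j(N\nu)\|_{L^\infty}\lesssim N\delta^{d'}/h.\tag{16}$$

**Step 3: the remaining coordinates.** In the flat case, let $G=\tilde G_1$, and let $g_0$ be the unit mass at 0. In the face case, define on $[0,\infty)^k\times\mathbb R^{d'}$

$$G(x_1,\dots,x_k,z)=(x_1+\dots+x_k-\varepsilon^{1/k})^k+\tilde G_1(z),$$

and let $g_0$ be the law of the first term. A change of variables gives

$$k!\,g_0(t)=\big(1+|\varepsilon/t|^{1/k}\big)^{k-1}\mathbf 1\{t>0\}+\big(|\varepsilon/t|^{1/k}-1\big)^{k-1}\mathbf 1\{0<(-1)^kt<\varepsilon\}.\tag{17}$$

By (15), the law of $G$ below 2 is $g\pm(\Delta/N)\Phi'$ in both cases, where

$$g=g_0*(g_1+N\nu),\qquad\Phi=vN\delta^{d'}\,g_0*B(\cdot/h).$$

We claim that, for some $y_0=O(\varepsilon)$ and each fixed $j\ge0$,

$$g=O_\infty(1),\qquad\|\Phi^{(j)}\|_{L^\infty}\lesssim h^{1-j},\qquad|\Phi'(y_0)|\gtrsim1.\tag{18}$$

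In the flat case this follows at once from (12), (16) and $N\delta^{d'}\asymp h$.

In the face case, a smooth partition of unity in $t/\varepsilon$ splits (17) as $g^\flat+g^\sharp$, with

$$g^\flat=O_\infty(1),\qquad|\mathcal D_0^jg^\sharp(t)|\lesssim|\varepsilon/t|^u\,\mathbf 1\{|t|\le\varepsilon\}.$$

In particular $g^\sharp=O_1(\varepsilon)$. By (11), (12) and (16), both $g^\flat*(g_1+N\nu)$ and $g^\sharp*g_1$ are $O_\infty(1)$. For the remaining term, use the elementary bound

$$\int|t-x|^{-u}|\varphi(x)|\,dx\lesssim h^{1-u}\|\varphi\|_{L^\infty}+h^{-u}\|\varphi\|_{L^1}.$$

With (10) and (16), it gives $g^\sharp*N\nu=O_\infty(\varepsilon^uh^{-u}\theta^u)=O_\infty(1)$. This proves the first assertion of (18).

The second assertion holds because $g_0$ gives mass $O(h\theta^{-u})$ to every interval of length $h$.

For the third, first let $k=1$. Near 0, $\Phi'(t)=vN\delta^{d'}B((t+\varepsilon)/h)$, and we take $y_0$ at its maximum. If $k\ge2$, then (17) gives $-g_0'\gtrsim\theta^{-u}/h$ on $[h,2h]$. Hence

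$$-\Phi'(3h)=-vN\delta^{d'}\int g_0'(3h-x)B(x/h)\,dx\gtrsim1,$$

and we take $y_0=3h$.

**Step 4: assembling the simulator.** On a cube $[0,\ell]^d$, start from the function $\Psi(\ell_0-x_1)$. It equals 3 when $x_1\le\ell_0-3$ and $-3$ when $x_1\ge\ell_0+3$. Its law on $(-2,2)$ is the constant $\ell^{d-1}$.

The function $\Psi(G)$ equals 3 outside a bounded set. Insert it into the upper plateau, placing it against the face $x_1=\dots=x_k=0$ in the face case. Then insert the pits and peaks that Lemma 5 supplies for $g$ into the upper and lower plateaus, respectively. These depend only on $g$, so they are the same for both hypotheses and all arrangements.

If the term involving $\Phi$ is omitted, the volume below level $y_0$ is $(\ell-\ell_0+y_0)\ell^{d-1}+O(1)$, and the last term does not depend on $\ell$ or $\ell_0$. Choose $\ell_0=(1-p)\ell+O(1)$ to make this volume $p\ell^d$. If $\ell$ is a sufficiently large constant, all the inserted pieces fit disjointly.

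Rescale to the unit cube and subtract $y_0$ to obtain $H$. Then $\|H\|_{C^s}\lesssim1$, and each run depends on at most one cell. Under $P_\pm$,

$$F(t)=p+f_0t\pm\ell^{-d}(\Delta/N)\,\Phi(t+y_0)\qquad(|t|\le1),$$

where $f_0\asymp1$ is the same for both hypotheses. By (13) and (18),

$$\|f\|_{C^\beta}\lesssim1+N^{-1/2}h^{-\beta}\lesssim1,\qquad f\gtrsim1,\qquad|\xi_p|\lesssim hN^{-1/2}.$$

Thus A1–A3 hold for large $M$.

By (18), the two values of $f(0)$ differ by order $N^{-1/2}$. Also $|f'|\lesssim N^{-1/2}/h$, so $|f(\xi_p)-f(0)|\lesssim1/N$. The two values of $1/f(\xi_p)$ therefore differ by order $N^{-1/2}$ as well. Lemma 4 and (13) bound both minimax risks below by a constant times $n^{-b(\kappa,u)}$. This completes the proofs of Theorems 1 and 4. ∎

## 6 CONCLUDING REMARKS

A fixed change of measure alters the constant in the MSE of a kernel estimator. A change of measure learned from the simulator improves the exponent, even after paying for the learning. Under A1–A2 with $M$ large, the canonical exponent is attainable exactly when $d\le2\beta s+\min(s,2)$, and (6) gives the best exponent in every higher dimension. Adding A3 gives the same conclusions for the sparsity function.

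Several questions remain open. We have not determined the exponent for $2\beta+3-2s<d<2\beta s+1$, a range that is empty when $s=1$. We do not know whether a logarithmic factor is needed when $s>1$. The face constructions use the boundary of the cube, so the thresholds may differ for periodic simulators or other input laws. Finally, our procedures use known smoothness bounds and treat computations with the local polynomials as free, so they are most relevant when simulator runs dominate the cost.
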